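# NULL-STEPS AND THE PIGEONHOLE PRINCIPLE

Claude

*Autonomous unpublished manuscript*

## PREFACE

In 1978, Lemaréchal [10] proposed what is now called the proximal bundle method with variable metric, and proved that it terminates. This paper gives a simpler proof, in the same setting: a convex function on a finite-dimensional space, a positive stopping tolerance, and an algorithm that keeps all its cuts.

## SUMMARY

When a trial point fails to decrease the objective enough, a bundle method stays where it is and adds a cut to its model. The difficulty is to show that such null-steps come to an end. The usual proofs do this by comparing the solutions, or the values, of different quadratic programs.

We compare two cuts at a single point instead. If a null-step produces a subgradient close to an earlier one, its linearization error is smaller than the earlier error by a fixed amount. A bounded sequence of subgradients must visit some small cell infinitely often, and a nonnegative error cannot drop by a fixed amount at every visit.

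## ABSTRACT

Section 1 recalls the algorithm of [10], for a finite convex function on $\mathbb R^N$ and a tolerance $\varepsilon>0$. Its convergence theorem says that it stops at an approximately optimal point, unless the objective values tend to $-\infty$ or the subgradients are unbounded.

Section 2 reviews the known proofs, and the argument from which ours descends.

Section 3 proves the theorem. The null-steps are handled by one subtraction, the Cauchy-Schwarz inequality and the pigeonhole principle. This part uses no optimality condition, no duality, no bound on the trial points and no passage to the limit. It covers the short-step variant of [10] at the same time, but gives no dimension-free rate.

## 1. BASIC CONCEPTS

**1.1.** Let $f:\mathbb R^N\to\mathbb R$ be convex, and suppose that a subgradient $g(y)$ can be computed at every $y$. We write $(\cdot,\cdot)$ for the scalar product and $|\cdot|$ for the Euclidean norm.

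At iteration $n$, the algorithm holds a current point $x_n$, sample points $y_1,\dots,y_n$, and the subgradients $g_i=g(y_i)$. It starts with $y_1=x_1$. The *linearization errors* are

$$\alpha_i=f(x_n)-f(y_i)-(g_i,x_n-y_i).$$

They change only when the current point moves. The subgradient inequality reads

$$-\alpha_i+(g_i,d)\le f(x_n+d)-f(x_n)\qquad\text{for all } d, \tag{1}$$

with equality at $d=y_i-x_n$. The left-hand side is the $i$-th *cut*. Taking $d=0$ gives $\alpha_i\ge0$.

**1.2.** Given a symmetric positive definite matrix $A_n$, let $(d_n,v_n)$ be the unique solution of

$$\begin{cases}\min\ v+\frac12(d,A_nd)\\ -\alpha_i+(g_i,d)\le v,\qquad i=1,\dots,n.\end{cases} \tag{2}$$

In [10] this pair is computed through the dual of (2), which we shall not need.

**1.3.** Fix $\varepsilon>0$, $0<m<1$ and $0<\tau\le1$. If $v_n\ge-\varepsilon$, the algorithm stops. Otherwise it samples a point $y_{n+1}=x_n+t_nd_n$, in one of two ways.

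- *Serious step:* $t_n\ge\tau$ and $f(y_{n+1})\le f(x_n)+mt_nv_n$. Then $x_{n+1}=y_{n+1}$, and $A_{n+1}$ is any symmetric positive definite matrix.
- *Null-step:* $0<t_n\le1$ and $f(y_{n+1})>f(x_n)+mt_nv_n$. Then $x_{n+1}=x_n$ and $A_{n+1}=A_n$.

The choice $t_n=1$ always gives one or the other.

This description contains both algorithms of [10], where $m$ is called $m_2$. The basic one has $\tau=1$ and makes its null-steps with $t_n=1$. The variant has $\tau=0.1$ and makes them with $t_n=0.1$. The slope condition that [10] also imposes on serious steps serves the quasi-Newton update, and plays no part below.

**1.4.** The result to be proved is the following.

**Main Theorem** (Lemaréchal [10, Theorems 1-3]): *The algorithm stops after finitely many iterations, unless $f(x_n)\to-\infty$ or $\{g_n\}$ is unbounded. If it stops at iteration $n$, and if $c>0$ satisfies $(A_n^{-1}z,z)\ge c|z|^2$ for all $z$, then*

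$$f(y)\ge f(x_n)-\sqrt{\varepsilon/c}\;|y-x_n|-\varepsilon\qquad\text{for all } y. \tag{3}$$

The stopping test and the serious steps are easy. The substance is that an unbroken series of null-steps must end. This is what the proof of [10, Theorem 3] establishes, since it keeps the current point and the matrix fixed.

## 2. EXISTING PROOFS

**2.1.** The proof in [10] follows [8], in the tradition of the cutting-plane method ([1], [6]). It first shows, by a growth argument, that $d_n$ and $v_n$ are bounded. It then extracts a convergent subsequence, evaluates one cut at two terms of that subsequence, and passes to the limit.

**2.2.** A second proof goes back to Kiwiel [7]; see [4, Lemma 2] and [3, Section 5.3] for recent forms. The optimality conditions of (2) provide an aggregate cut. One mixes it with the new cut and optimizes the weight of the mixture. This bounds from below the increase of the optimal value from one program to the next.

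**2.3.** A third proof is that of Correa and Lemaréchal [2]. Its shortest form known to us is obtained from Lemmas 2 and 3 of Liao and Zheng [11]. Let $w_n\le0$ be the optimal value of (2). The optimality conditions and a three-point identity give, at a null-step,

$$w_{n+1}\ge w_n+\tfrac12\big(d_{n+1}-d_n,\,A_n(d_{n+1}-d_n)\big).$$

Hence $w_n$ converges and $d_{n+1}-d_n\to0$. For unit steps, a Lipschitz estimate then shows that the error of the model at the trial point tends to zero, whereas a null-step requires it to exceed $(1-m)\varepsilon$. For piecewise smooth functions, Lin and Zhang [12] combine this approach with a pigeonhole argument on the trial points.

**2.4.** The idea closest to ours belongs to the older conjugate subgradient methods ([9], [14]; see [5, Chapter IX]), whose quadratic program contains no $\alpha_i$. There, a null-step produces a subgradient at a definite distance from all those in the bundle, and this cannot go on for ever in a bounded set. When the $\alpha_i$ are present, the same computation leaves a difference of two of them, and no longer gives a separation directly.

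Our contribution is to use that difference as the measure of progress. We have not seen this done elsewhere. The proofs of Theorems 1, 2 and 4 below are standard, and are included to make the paper self-contained.

## 3. A NEW PROOF

### 3.1. Motivation

Each proof in 2.1-2.3 relates two different programs (2), and must first learn something about the sequence of their solutions or values. Yet the theorem already offers a bounded sequence, namely $g_n$, and convexity offers a sequence bounded from below, namely $\alpha_n$. We therefore stay within one iteration, and eliminate $d_n$ and $v_n$ so as to leave an inequality between these two sequences alone.

### 3.2. Justification

Consider a null-step, so that $|v_n|=-v_n>\varepsilon$. Two facts are needed.

First, $(0,0)$ is feasible in (2), so $\frac12(d_n,A_nd_n)\le|v_n|\le v_n^2/\varepsilon$. If $a$ is the smallest eigenvalue of $A_n$, this gives

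$$|d_n|\le K|v_n|,\qquad\text{where } K=\sqrt{2/(a\varepsilon)}. \tag{4}$$

Second, the new cut satisfies

$$-\alpha_{n+1}+(g_{n+1},d_n)>mv_n. \tag{5}$$

For $t_n=1$, this is just the definition of a null-step. For any $t_n\in(0,1]$, use $\alpha_{n+1}\ge0$ and the case of equality in (1):

$$t_n\big[-\alpha_{n+1}+(g_{n+1},d_n)\big]\ge-\alpha_{n+1}+(g_{n+1},t_nd_n)=f(y_{n+1})-f(x_n)>mt_nv_n.$$

This line takes the place of [10, Theorem 4].

### 3.3. The Stopping Test

**Theorem 1:** *Let $v_n\ge-\varepsilon$, and let $c>0$ satisfy $(A_n^{-1}z,z)\ge c|z|^2$ for all $z$. Then (3) holds.*

*Proof:* Set $s=A_nd_n$. The feasible set of (2) is convex, so the objective has a nonnegative derivative from $(d_n,v_n)$ toward any feasible $(d,v)$:

$$v-v_n+(s,d-d_n)\ge0.$$

By (1), we may take $d=y-x_n$ and $v=f(y)-f(x_n)$, which yields

$$f(y)-f(x_n)\ge v_n+(s,d_n)-(s,y-x_n).$$

The case $y=x_n$ shows that $(s,d_n)\le\varepsilon$. Also $(s,d_n)=(A_n^{-1}s,s)\ge c|s|^2$. Thus $(s,d_n)\ge0$ and $|s|\le\sqrt{\varepsilon/c}$, and (3) follows by the Cauchy-Schwarz inequality. Q.E.D.

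### 3.4. Convergence

**Theorem 2:** *If infinitely many steps are serious, then $f(x_n)\to-\infty$.*

*Proof:* A serious step lowers $f(x_n)$ by more than $m\tau\varepsilon$, and a null-step leaves it unchanged. Q.E.D.

**Theorem 3:** *If all steps from some iteration on are null-steps, then $\{g_n\}$ is unbounded.*

*Proof:* During these steps, $K$ and each $\alpha_i$ are fixed. For $i\le n$, subtract the constraint $-\alpha_i+(g_i,d_n)\le v_n$ from (5), and apply (4):

$$\alpha_i-\alpha_{n+1}>(1-m)|v_n|-(g_{n+1}-g_i,d_n)\ge\big(1-m-K|g_{n+1}-g_i|\big)\,|v_n|.$$

So $\alpha_{n+1}<\alpha_i-(1-m)\varepsilon/2$ whenever $g_{n+1}$ is within distance $r=(1-m)/(2K)$ of $g_i$.

If $\{g_n\}$ were bounded, finitely many cells of diameter $r$ would cover it, and one cell would be visited infinitely often. From each visit to the next, $\alpha$ would drop by more than $(1-m)\varepsilon/2$. This is impossible, since $\alpha\ge0$. Q.E.D.

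An algorithm that never stops falls under Theorem 2 or Theorem 3. Together with Theorem 1, this proves the Main Theorem.

### 3.5. Variants

The proof of Theorem 3 uses only the feasibility of $(d_n,v_n)$, the relations (4) and (5), and $\alpha_i\ge0$. It therefore remains valid if, during the null-steps, $(d_n,v_n)$ is any feasible pair with $v_n<-\varepsilon$ and a nonpositive objective value. The matrix may also vary, provided its eigenvalues stay above a fixed $a>0$. The exact solution of (2) is needed only in Theorem 1.

For the algorithm of 1.3, the exception concerning $g_n$ can be removed. We use the fact that a finite convex function on $\mathbb R^N$ is continuous [13, Corollary 10.1.1].

**Theorem 4:** *The algorithm of 1.3 stops after finitely many iterations, unless $f(x_n)\to-\infty$.*

*Proof:* By Theorems 2 and 3, it suffices to bound $g_n$ along an endless series of null-steps. The current point of this series is a sample point $y_j$, so $\alpha_j=0$ and

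$$-|g_j|\,|d_n|\le(g_j,d_n)\le v_n\le-\tfrac a2|d_n|^2.$$

Hence $|d_n|\le2|g_j|/a$, and the points $y_n$ are bounded. When $g_n\ne0$, the subgradient inequality gives $|g_n|\le f(y_n+g_n/|g_n|)-f(y_n)$. The right-hand side is bounded, by continuity. Q.E.D.

Finally, we point out what the simplification costs. Like the proof in [10], ours relies on finite dimension and on keeping old cuts, and the number of cells grows exponentially with $N$. The arguments of 2.2 and 2.3 remain the appropriate ones when cuts are aggregated, or when a dimension-free rate is wanted.

## REFERENCES

[1] Cheney, E.W., and A.A. Goldstein, Newton's Method for Convex Programming and Tchebycheff Approximation, *Numerische Mathematik*, 1 (1959), 253-268.

[2] Correa, R., and C. Lemaréchal, Convergence of Some Algorithms for Convex Minimization, *Mathematical Programming*, 62 (1993), 261-275.

[3] Díaz, M., and B. Grimmer, *Optimal Convergence Rates for the Proximal Bundle Method*, arXiv:2105.07874, 2021.

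[4] Du, Y., and A. Ruszczyński, *Rate of Convergence of the Bundle Method*, arXiv:1609.00842, 2016.

[5] Hiriart-Urruty, J.-B., and C. Lemaréchal, *Convex Analysis and Minimization Algorithms II*, Springer, Berlin, 1993.

[6] Kelley, J.E., The Cutting-Plane Method for Solving Convex Programs, *Journal of the Society for Industrial and Applied Mathematics*, 8 (1960), 703-712.

[7] Kiwiel, K.C., An Aggregate Subgradient Method for Nonsmooth Convex Minimization, *Mathematical Programming*, 27 (1983), 320-341.

[8] Lemaréchal, C., An Algorithm for Minimizing Convex Functions, in J.L. Rosenfeld, ed., *Information Processing '74*, North-Holland, Amsterdam, 1974, pp. 552-556.

[9] Lemaréchal, C., An Extension of Davidon Methods to Nondifferentiable Problems, *Mathematical Programming Study*, 3 (1975), 95-109.

[10] Lemaréchal, C., *Nonsmooth Optimization and Descent Methods*, RR-78-4, International Institute for Applied Systems Analysis, Laxenburg, Austria, 1978.

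[11] Liao, F.-Y., and Y. Zheng, *Revisiting Proximal Bundle Methods: Improved Rates under Hölder Smoothness*, arXiv:2609.15806, 2026.

[12] Lin, Z., and Z. Zhang, *Proximal Bundle Methods: Global Linear Convergence under Piecewise Smoothness and Universal Acceleration*, arXiv:2609.11480, 2026.

[13] Rockafellar, R.T., *Convex Analysis*, Princeton University Press, Princeton, 1970.

[14] Wolfe, P., A Method of Conjugate Subgradients for Minimizing Nondifferentiable Functions, *Mathematical Programming Study*, 3 (1975), 145-173.
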